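# The Size of the Tunnel: Sharp Error Rates for Narrow ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuehn, Kuntz and Wöhrer showed that a ResNet without input augmentation misclassifies nested data along a "tunnel" when either its skip channel or its residual channel dominates. We determine how much must be misclassified. Let $\alpha$ be the channel ratio and $K$ the Lipschitz bound on the residual functions. For $\alpha K<1$ and any two disjoint compact classes with smooth boundary in $\mathbb R^n$, the optimal misclassified volume at depth $L$ is either eventually zero or equal, up to constant factors, to $\big(\frac{1-\alpha K}{1+\alpha K}\big)^{sL}$. The integer $s$ is a diffeomorphism invariant of the data, and its possible values are exactly $\lfloor n/2\rfloor,\dots,n-1$. The rate is attained by $\tanh$ networks whose inner width does not depend on $L$. For a dominant residual channel we prove two-sided exponential bounds with the same $s$. We also show that both known thresholds on $\alpha$ are optimal and settle the behavior at the thresholds.

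## 1 Introduction

A residual network whose hidden dimension equals its input dimension has no spare direction in which to move one class past another. If its layers are invertible, then a class that is surrounded by another stays surrounded. The predicted region of the inner class has to cross the outer class, and the points along the crossing receive the wrong label.

Kuehn, Kuntz and Wöhrer [10] call this the *tunnel effect*. They study the update

$$h_l=\varepsilon h_{l-1}+\delta f_l(h_{l-1}),\qquad l=1,\dots,L,\tag{1.1}$$

in terms of the channel ratio $\alpha=\delta/\varepsilon$. Let $K$ and $k$ be upper and lower Lipschitz bounds for the residual functions $f_l$. Their main results say that the network has no critical points if $\alpha<1/K$ or $\alpha>1/k$ [10, Theorems 3.10 and 4.17]. Consequently it is not a universal approximator, and its decision boundary reaches the boundary of the domain [10, Theorems 2.3 and 2.18].

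These theorems prove that a tunnel exists, but give no bound on its size. They also do not cover linked classes, which can be classified by a function without critical points. This paper gives a quantitative version of the tunnel effect that applies to nested and linked data alike.

### Size of the Tunnel Depending on the Channel Ratio

We attach to a dataset in $\mathbb R^n$, $n\ge2$, its *tunnel index* $s$. This is the least dimension of two subsets, one inside each class, that no diffeomorphism moves to opposite sides of a hyperplane. A ball inside a shell has $s=n-1$, and two Hopf-linked solid tori in $\mathbb R^3$ have $s=1$. Suppose that $s$ is finite, and let $E_L$ be the optimal misclassified volume at depth $L$.

- **$\alpha<1/K$.** We prove $E_L\asymp\big(\frac{1-\alpha K}{1+\alpha K}\big)^{sL}$, where $\asymp$ means equality up to constant factors. This determines the depth needed for a given accuracy up to an additive constant. In the neural ODE scaling with time horizon $T$, the error is of order $e^{-2sKT}$.
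- **$\alpha>1/k$.** The error lies between constant multiples of $\big(\frac{\alpha k-1}{\alpha K+1}\big)^{sL}$ and $\big(\frac{\alpha k-1}{\alpha K-1}\big)^{sL}$. For the Circle dataset in odd dimensions, the first expression gives the exact exponential rate.
- **$\alpha=1/K$ or $\alpha=1/k$.** Perfect classification is still impossible, but the error can be made arbitrarily small at a fixed depth.
- **$1/K<\alpha<1/k$.** The networks are universal approximators in the sup-norm.

### Related Work

Besides [10], qualitative obstructions for narrow networks, neural ODEs and invertible ResNets appear in [5, 8, 9, 18]. Olah [13] pointed out that linked classes are an obstruction. Ren and Lim [14] prove that a nonzero linking number prevents perfect classification by narrow monotone or invertible architectures. We bound the size of the resulting error, and we do not need a nonzero linking number.

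The bi-Lipschitz estimates for contractive residual layers are from [2]. For normalizing flows, Cornish et al. [3] show that a topological mismatch forces the bi-Lipschitz constant to diverge, and Verine et al. [17] give lower bounds in total variation. These results concern the approximation of densities.

On the positive side, narrow ResNets and neural ODEs are universal in $L^p$ [11, 12, 15, 19]. The constructions in [11, 15] contract the cells of a grid and give up the thin slabs between them. We use this idea with two changes. We give up only the points that lie in $s$ transverse slabs at once, and we tune each layer so that the total loss against the lower bound is a constant factor.

Three further ideas are borrowed. Pushing the complement of a skeleton toward the dual skeleton comes from Stallings' engulfing argument [16]. Averaging over translations is familiar from the Federer–Fleming deformation theorem [6]. Factoring a fixed diffeomorphism into near-identity layers is standard; see [1]. We are not aware of earlier matching bounds for the classification error.

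### Structure of the Paper

Section 2 states the main theorem, determines the range of the tunnel index, and proves the lower bounds. Section 3 proves the matching upper bound for a dominant skip channel. Section 4 treats the remaining channel ratios. Section 5 computes the rates for linked spheres and for the Circle dataset. A standard factorization lemma is proved in Appendix A.

## 2 Tunnels in Residual Neural Networks

Section 2.1 introduces the setting and the main theorem. Section 2.2 contains the topological part of the argument and Section 2.3 the lower bounds. Section 2.4 prepares the constructions.

### 2.1 Networks, Datasets and the Main Result

Throughout, $n\ge2$, and $|\cdot|$ is either the max-norm or the Euclidean norm $|\cdot|_2$. Balls, distances and Lipschitz constants refer to $|\cdot|$. For $A\subset\mathbb R^n$ we write $A^t=A+[-t,t]^n$. Diffeomorphisms are smooth and map $\mathbb R^n$ onto itself unless stated otherwise.

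**Definition 2.1 (Narrow ResNets).** For $0\le k<K<\infty$, let $\mathcal F(k,K)$ be the set of $C^1$ maps $f:\mathbb R^n\to\mathbb R^n$ with

$$k|x-y|\le|f(x)-f(y)|\le K|x-y|\qquad\text{for all }x,y.$$

Fix $\varepsilon,\delta>0$ and put $\alpha=\delta/\varepsilon$. A *network of depth $L$* is a function $\Phi(x)=\ell(h_L)$, where $h_0=x$, the $h_l$ satisfy (1.1) with $f_l\in\mathcal F(k,K)$, and $\ell:\mathbb R^n\to\mathbb R$ is affine.

A map $h\mapsto\widetilde W\tanh(Wh+b)+\tilde b$ is called *canonical*, and the number of rows of $W$ is its *inner width*. A network is canonical if all its residual functions are.

The choice $k=0$ imposes only the upper Lipschitz bound, as in [10, Theorem 3.10]. A final sigmoid would not change the available decision regions.

**Definition 2.2 (Datasets and Error).** A *dataset* is a pair $(D_0,D_1)$ of disjoint, nonempty, bounded, measurable sets. The error of $\Phi$ is

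$$\operatorname{err}(\Phi)=\operatorname{vol}\big(\{x\in D_0:\Phi(x)\ge0\}\cup\{x\in D_1:\Phi(x)\le0\}\big).$$

We say that $\Phi$ *classifies* a pair of sets if it is negative on the first and positive on the second. Let $E_L$ be the infimum of the error over networks of depth $L$.

The dataset is *regular* if $D_0,D_1$ are compact and some diffeomorphism $P$ satisfies $P(D_i)\subset\operatorname{int}D_i$ for $i=0,1$.

Any two disjoint compact domains with smooth boundary form a regular dataset, since we may flow along an inward pointing vector field. The classes need not be connected.

**Definition 2.3 (Tunnel Index).** A pair $(A_0,A_1)$ of disjoint compact sets is *separable* if it is classified by $\ell\circ G$ for some diffeomorphism $G$ and affine function $\ell$. A compact set is *$d$-thin* if, for some $C$ and all $0<t\le1$, it is covered by at most $Ct^{-d}$ balls of radius $t$.

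The *tunnel index* $s$ of a dataset is the least integer $d\ge0$ for which there is an inseparable pair of $d$-thin sets $A_i\subset\operatorname{int}D_i$. If there is none, then $s=\infty$.

Thinness is preserved by smooth maps, so $s$ is invariant under diffeomorphisms. Separability passes to compact subsets and to sufficiently small neighborhoods. We may always take $G$ orientation preserving. It also suffices to find a $C^1$ diffeomorphism $G$, since smooth diffeomorphisms are dense among these [7, Chapter 2, Theorem 2.7].

**Theorem 2.4 (Size of the Tunnel).** *Let $(D_0,D_1)$ be a regular dataset with tunnel index $s$.*

**(a)** *Either $\lfloor n/2\rfloor\le s\le n-1$ or $s=\infty$. Each of these finite values occurs. If $s=\infty$, then for any $\alpha,k,K$ the dataset is classified at every sufficiently large depth.*

*In (b)–(d), assume $s<\infty$. The constant $c>0$ depends only on the dataset.*

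**(b)** *If $k=0$ and $\alpha K\le q_0<1$, then for all $L\ge1$,*

$$c\Big(\frac{1-\alpha K}{1+\alpha K}\Big)^{sL}\le E_L\le C\Big(\frac{1-\alpha K}{1+\alpha K}\Big)^{sL}.$$

*The upper bound is achieved by canonical networks. Their inner width and the constant $C$ depend only on the dataset and $q_0$.*

**(c)** *If $\alpha k>1$, then for all $L\ge1$, with $C$ independent of $L$,*

$$c\Big(\frac{\alpha k-1}{\alpha K+1}\Big)^{sL}\le E_L\le C\Big(\frac{\alpha k-1}{\alpha K-1}\Big)^{sL}.$$

**(d)** *If $k=0$ and $\alpha K=1$, or if $\alpha k=1$, then no network classifies the dataset, but $E_L=0$ for all large $L$.*

**(e)** *The networks of all depths are dense in $C(\mathcal K)$ for every compact $\mathcal K\subset\mathbb R^n$ if and only if $\alpha k<1<\alpha K$.*

**Remark 2.5.** We use the Lipschitz hypotheses of [10, Theorems 3.10 and 4.17], not their variants in terms of singular values of weight products. The individual weights in our constructions are not uniformly bounded.

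We also fix the input transformation and use an affine readout. Some such restriction is needed for a quantitative statement, because an arbitrary input diffeomorphism can produce an arbitrarily thin tunnel without any layers. Remark 2.11 covers transformations of bounded distortion.

### 2.2 The Tunnel Index

The index is defined by small sets inside the classes. The next lemma shows that it also controls the complement of a small set.

**Lemma 2.6 (Separation Away from a Skeleton).** *Let the dataset be regular, and let $d$ be an integer with $1\le d\le\min\{s,n\}$. There is $a>0$ such that $D_0^{3a}\cap D_1^{3a}=\varnothing$ and the following holds. If*

$$Z=\{x:\text{at least }d\text{ coordinates of }x\text{ lie in }a\mathbb Z\},$$

*then every pair of compact sets $B_i\subset D_i^a\setminus Z$ is separable.*

*Proof.* The sets $P^{-1}(\operatorname{int}D_i)$ are disjoint open neighborhoods of the $D_i$. Choose $a$ so that they contain $D_i^{3a}$. Put

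$$Y=\{x:\text{at least }n-d+1\text{ coordinates of }x\text{ lie in }a(\mathbb Z+\tfrac12)\},\qquad A_i=Y\cap D_i^{3a}.$$

The set $Y$ is a locally finite union of affine subspaces of dimension $d-1$. Hence $P(A_i)$ is a $(d-1)$-thin subset of $\operatorname{int}D_i$. Since $d-1<s$, the pair $(A_0,A_1)$ is separable. So is $(A_0^\gamma,A_1^\gamma)$ for some $0<\gamma\le a$.

By compactness, there is $r>0$ such that each point of $B_0\cup B_1$ has at least $n-d+1$ coordinates at distance at least $r$ from $a\mathbb Z$. Let $\psi_t$ act on each coordinate by the flow of $\dot y=\sin(2\pi y/a)$. It moves each coordinate by at most $a/2$. For large $t$, it brings all numbers at distance at least $r$ from $a\mathbb Z$ within $\gamma$ of $a(\mathbb Z+\frac12)$. Thus $\psi_t(B_i)\subset A_i^\gamma$, and $(B_0,B_1)$ is separable. ∎

**Proposition 2.7 (Range of the Index).** *A regular dataset has $s\ge\lfloor n/2\rfloor$. If $s\ge n$, then $(D_0,D_1)$ is separable and $s=\infty$.*

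*Proof.* Let $A_0,A_1$ be disjoint and $d$-thin, with $2d\le n-2$. The directions $\pm(x-y)/|x-y|_2$, for $x\in A_0$ and $y\in A_1$, form a $2d$-thin subset of the unit sphere. This subset omits some unit vector $e$. The orthogonal projection $\pi$ along $e$ therefore maps $A_0,A_1$ to disjoint compact sets.

Choose a smooth $\chi:e^\perp\to\mathbb R$ equal to $-1$ on $\pi(A_0)$ and to $1$ on $\pi(A_1)$. For large $R$, the diffeomorphism $x\mapsto x+R\chi(\pi x)e$ moves the two sets to opposite sides of $e^\perp$. This proves $s\ge\lfloor n/2\rfloor$.

Now let $s\ge n$ and apply Lemma 2.6 with $d=n$, so that $Z=(a\mathbb Z)^n$. Put $U_i=\operatorname{int}(D_i^a)$. Every component of $U_i$ meets the open set $U_i\setminus D_i$. Otherwise its closure would lie in $D_i\subset U_i$, and it would be bounded, open and closed.

In dimension at least two, compactly supported diffeomorphisms of a connected open set act transitively on tuples of distinct points. Hence a diffeomorphism $Q$ supported in $U_0\cup U_1$ moves the finitely many points of $Z\cap U_i$ out of $D_i$. Then $Q^{-1}(D_i)\subset D_i^a\setminus Z$, and Lemma 2.6 shows that $(D_0,D_1)$ is separable. ∎

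### 2.3 Global Lower Bounds

A map $H\in\mathcal F(m,M)$ with $m>0$ is an injective, proper local diffeomorphism. It is therefore a $C^1$ diffeomorphism of $\mathbb R^n$. This remains true after adding a $C^1$ map with Lipschitz constant less than $m$. We use this freedom to show that an error which is too shallow could be repaired.

**Lemma 2.8 (Width of the Tunnel).** *Let $(A_0,A_1)$ be inseparable, and let $\Delta=\operatorname{dist}(A_0,A_1)$. Let $\Phi=\ell\circ H$, with $\ell$ affine, $H\in\mathcal F(m,M)$ and $m>0$. Then $\Phi\ge0$ on a ball of radius $\Delta m/(2M)$ centered in $A_0$, or $\Phi\le0$ on such a ball centered in $A_1$.*

*Proof.* The claim is clear for constant $\ell$. Otherwise, rescale $\ell$ by a positive factor so that $\operatorname{Lip}\ell=1$. Choose $e$ with $|e|=1$ and $\ell(y+te)=\ell(y)+t$. Since $\Phi$ is $M$-Lipschitz, it suffices to show that

$$\max_{A_0}\Phi\ge m\Delta/2\qquad\text{or}\qquad\min_{A_1}\Phi\le-m\Delta/2.$$

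Suppose that both fail. There is then $0<t<m\Delta/2$ with $\Phi<t$ on $A_0$ and $\Phi>-t$ on $A_1$. The function

$$\chi(x)=\min\{t,\,-t+2t\operatorname{dist}(x,A_0)/\Delta\}$$

has Lipschitz constant at most $2t/\Delta<m$, and $\Phi+\chi$ classifies $(A_0,A_1)$. Both properties survive a sufficiently fine mollification of $\chi$. Then $G=H+\chi e$ is a $C^1$ diffeomorphism with $\ell\circ G=\Phi+\chi$. This contradicts inseparability. ∎

**Theorem 2.9 (Volume of the Tunnel).** *For any dataset with $s<\infty$, regular or not, there is $c>0$ such that*

$$\operatorname{err}(\ell\circ H)\ge c\,(m/M)^s$$

*for all affine $\ell$, all $0<m<M$ and all $H\in\mathcal F(m,M)$.*

*Proof.* Choose an inseparable pair of $s$-thin sets $A_i\subset\operatorname{int}D_i$, at distance $\Delta$. Put $A=A_0\cup A_1$. Fix $0<r\le\min\{1,\Delta/2\}$ with $A_i^{2r}\subset D_i$, and let $t=rm/M$. Denote the misclassified set by $X$.

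For each $v\in[-r,r]^n$, the pair $(A_0+v,A_1+v)$ is inseparable. By Lemma 2.8, the set $X\cap(A^t+v)$ contains a ball of radius $t$. Let $\omega$ be the volume of the unit ball. Fubini's theorem gives

$$(2r)^n\omega t^n\le\int_{\mathbb R^n}\operatorname{vol}\big(X\cap(A^t+v)\big)\,dv=\operatorname{vol}(X)\operatorname{vol}(A^t).$$

Thinness gives $\operatorname{vol}(A^t)\le C't^{n-s}$. Hence $\operatorname{vol}(X)$ is at least a constant times $t^s$. ∎

**Corollary 2.10 (Lower Bounds for ResNets).** *For any dataset with $s<\infty$, the lower bound in Theorem 2.4(b) holds whenever $\alpha K<1$. The lower bound in Theorem 2.4(c) holds whenever $\alpha k>1$.*

*Proof.* A layer is $\varepsilon(\mathrm{id}+\alpha f)$. By the triangle inequality, $\mathrm{id}+\alpha f$ belongs to $\mathcal F(1-\alpha K,1+\alpha K)$ in the first case and to $\mathcal F(\alpha k-1,\alpha K+1)$ in the second. The bounds multiply under composition, and Theorem 2.9 applies. ∎

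**Remark 2.11.** Inserting a map from $\mathcal F(m,M)$, $m>0$, at the input or before the readout multiplies these lower bounds by $(m/M)^s$.

The bounds also apply to regression. Let $\Psi(x)=|x-z|_2^2$, with $z\in\operatorname{int}\mathcal K$, be the target used in [10, Theorem 2.3]. Take as classes a small ball around $z$ and a disjoint concentric shell in $\mathcal K$. They have $s\le n-1$ (see Section 5.2). Apply the corollary to $\Phi-\theta$, where $\theta$ lies strictly between the values of $\Psi$ on the two classes. On the misclassified set, $|\Phi-\Psi|$ is bounded below. For $\alpha K<1$ and $1\le p<\infty$, this gives

$$\|\Phi-\Psi\|_{L^p(\mathcal K)}\ge c_p\Big(\frac{1-\alpha K}{1+\alpha K}\Big)^{(n-1)L/p}.$$

### 2.4 Building Blocks for the Upper Bounds

Call $S:\mathbb R^n\to\mathbb R^n$ *admissible* if $\beta S=\mathrm{id}+\alpha f$ for some real $\beta\ne0$ and some $f\in\mathcal F(k,K)$. Define

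$$\rho=\frac{1+\alpha K}{1-\alpha K}\quad\text{if }k=0,\ \alpha K<1,\qquad\quad\rho=\frac{\alpha K-1}{\alpha k-1}\quad\text{if }\alpha k>1.\tag{2.1}$$

**Lemma 2.12 (Admissible Maps).**

1. *If $S_1,\dots,S_L$ are admissible and $\ell$ is affine, then $\ell\circ S_L\circ\dots\circ S_1$ is a network of depth $L$. If the associated maps $f$ are canonical, so is the network, with the same inner widths.*
2. *There is $\gamma_0>0$ such that $\mathrm{id}+g$ is admissible for all $C^1$ maps $g$ with $\operatorname{Lip}g\le\gamma_0$. For $k=0$ one can take $\gamma_0=\alpha K$ and $f=g/\alpha$.*
3. *In the cases (2.1), a $C^1$ map $x\mapsto(\tau_1(x_1),\dots,\tau_n(x_n))$ is admissible if all $\tau_i'$ take values in one interval $[m,\rho m]$ with $m>0$. In the cases of Theorem 2.4(d), this holds with any finite $\rho$.*

*Proof.* (1) Suppose that $h_{l-1}=\lambda y$ with $\lambda\ne0$, and that $\beta S_l=\mathrm{id}+\alpha f$. The map $f_l(h)=\lambda f(h/\lambda)$ belongs to $\mathcal F(k,K)$ and gives $h_l=\varepsilon\lambda\beta S_l(y)$. Proceed by induction and absorb the last scalar into the readout.

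(2) The case $k=0$ is immediate. In general, put $k'=(k+K)/2$, $\beta=1+\alpha k'$ and $f=k'\,\mathrm{id}+\beta g/\alpha$. Then $f\in\mathcal F(k,K)$ when $\operatorname{Lip}g$ is small.

(3) The coordinates of $\alpha f$ have derivatives $\beta\tau_i'-1$. In the first case of (2.1), the choice $\beta=(1-\alpha K)/m$ puts them in $[-\alpha K,\alpha K]$. In the second, $\beta=-(\alpha k-1)/m$ puts them in $[-\alpha K,-\alpha k]$. If $k=0$ and $\alpha K=1$, take $\beta>0$ close to zero. If $\alpha k=1$, take $\beta<0$ close to zero. ∎

In particular, the identity is admissible, so $E_L$ is nonincreasing in $L$.

**Lemma 2.13 (Cost of a Fixed Deformation).** *Let $F:\mathbb R^n\to\mathbb R^n$ be an orientation preserving smooth embedding, and let $B$ be compact.*

1. *On $B$, the map $F$ agrees with an orientation preserving diffeomorphism of $\mathbb R^n$.*
2. *There is $\Lambda$ such that, for every $0<\gamma\le1$, the map $F$ agrees on $B$ with a composition of at most $\Lambda/\gamma$ smooth maps $\mathrm{id}+g$ with $\operatorname{Lip}g\le\gamma$.*
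3. *If a fixed uniform error $\eta>0$ is allowed on $B$, the maps $g$ in (2) can be taken canonical. Their inner width and $\Lambda$ may depend on $\eta$, but not on $\gamma$.*

The proof is in Appendix A. Together with Lemma 2.12, it shows that every separable pair is classified at all large depths. With Proposition 2.7, this proves Theorem 2.4(a), apart from the examples, which are given in Proposition 5.1.

The last lemma of this section reduces the upper bounds to a problem on the line. For a regular dataset with $s<\infty$, take $a$ from Lemma 2.6 with $d=s$. Choose $R$ with $D_0^{2a}\cup D_1^{2a}\subset[-R,R]^n$. Let $t_1,\dots,t_N$ be the points of $a\mathbb Z\cap[-R,R]$.

**Lemma 2.14 (Reduction to One Dimension).** *For each $0<r\le a$ there is a separable pair $(B_0,B_1)$ with the following property. Let $\tau$ be an increasing homeomorphism of $\mathbb R$ with $|\tau-\mathrm{id}|\le a$. Suppose that each interval $\tau^{-1}([t_\nu-r,t_\nu+r])$ has length at most $w$. If $T$ applies $\tau$ to every coordinate, then*

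$$\sum_{i=0,1}\operatorname{vol}\big(D_i\setminus T^{-1}(B_i)\big)\le\binom ns(2R)^{n-s}(Nw)^s.$$

*Proof.* Let $B_i$ consist of the points of $D_i^a$ with at least $n-s+1$ coordinates at distance at least $r$ from $a\mathbb Z$. These sets are compact, and they are separable by Lemma 2.6.

If $x\in D_i$, then $T(x)\in D_i^a$. If also $T(x)\notin B_i$, then at least $s$ coordinates of $x$ lie in $\bigcup_\nu\tau^{-1}([t_\nu-r,t_\nu+r])$. This set has measure at most $Nw$. ∎

## 3 Case $\alpha<1/K$: Dominant Skip Channel

By Lemma 2.14, we need to stretch very short intervals to a fixed length while moving all points only a little. Section 3.1 does so at the rate $\rho$ per layer, with a bounded total loss. Section 3.2 turns this into a canonical ResNet.

### 3.1 Stretching Short Intervals

**Lemma 3.1 (Stretching at the Full Rate).** *Let $t_1,\dots,t_N$ have mutual distances at least $a$, and let $\rho_0>1$. There is $0<r\le a$ such that, for all $1<\rho\le\rho_0$ and all integers $J\ge0$, there are maps*

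$$\tau_j(t)=t+b_jv_j\sum_{\nu=1}^N\tanh\frac{t-t_{\nu,j}}{v_j},\qquad j=1,\dots,J,\tag{3.1}$$

*with $\tau_j'\ge1$ and $\sup\tau_j'<\rho$, whose composition $\tau=\tau_1\circ\dots\circ\tau_J$ satisfies*

$$|\tau-\mathrm{id}|\le a/4,\qquad\operatorname{length}\tau^{-1}([t_\nu-r,t_\nu+r])\le4r\rho^{-J}\quad\text{for all }\nu.$$

*Proof.* Choose $v>0$ with $64Nv^2\le a^2$ and $(\sqrt{\rho_0}+1)Nv\le a/4$. Set

$$r=v/4,\qquad v_j=v\rho^{-j/2},\qquad\gamma_j=\rho^{-j}/4,\qquad b_j=(\rho-1)(1-\gamma_j).$$

*Centers.* Put $t_{\nu,0}=t_\nu$. Choose the centers recursively so that $\tau_j(t_{\nu,j})=t_{\nu,j-1}$ for all $\nu$. For the vector $y=(t_{\nu,j})_\nu$, this is an equation $y+g(y)=y_0$ with $g$ bounded and continuous. It has a solution by Brouwer's fixed point theorem.

*Displacement.* We have

$$\sum_{j=1}^J\sup|\tau_j-\mathrm{id}|\le(\rho-1)Nv\sum_{j\ge1}\rho^{-j/2}=(\sqrt\rho+1)Nv\le a/4.$$

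This bounds $|\tau-\mathrm{id}|$ and also $|t_{\nu,j}-t_\nu|$. For each $j$, the centers therefore have mutual distances at least $a/2$.

*Upper slope.* For any $t$, at most one center is closer than $a/4$ to $t$. Since $\tanh'(y)\le y^{-2}$, the other terms $\tanh'((t-t_{\nu,j})/v_j)$ sum to at most $16Nv_j^2/a^2\le\gamma_j$. Hence

$$1\le\tau_j'(t)\le1+b_j(1+\gamma_j)=1+(\rho-1)(1-\gamma_j^2)<\rho.$$

*Slope near the centers.* If $|t-t_{\nu,j}|\le2r\rho^{-j}$, then $((t-t_{\nu,j})/v_j)^2\le\gamma_j$. Since $\tanh'(y)\ge1-y^2$, it follows that

$$\tau_j'(t)\ge1+(\rho-1)(1-\gamma_j)^2\ge\rho p_j,\qquad p_j:=1-2(1-\rho^{-1})\gamma_j.$$

Now $\sum_{j\ge1}(1-p_j)=1/(2\rho)\le1/2$, so $p_1\cdots p_j\ge1/2$. Define $w_0=r$ and

$$w_j=\frac{r\rho^{-j}}{p_1\cdots p_j}\le2r\rho^{-j}.$$

Then $\tau_j$ maps $[t_{\nu,j}-w_j,t_{\nu,j}+w_j]$ onto an interval containing $[t_{\nu,j-1}-w_{j-1},t_{\nu,j-1}+w_{j-1}]$. All $\tau_j$ are increasing bijections. Thus $\tau^{-1}([t_\nu-r,t_\nu+r])$ has length at most $2w_J$. ∎

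### 3.2 The Sharp Rate

*Proof of Theorem 2.4(b).* The lower bound is Corollary 2.10. For the upper bound, put $q=\alpha K$ and $\rho_0=(1+q_0)/(1-q_0)$, and let $\rho$ be as in (2.1). Take $r$ from Lemma 3.1, and then $(B_0,B_1)$ from Lemma 2.14. These choices depend only on the dataset and $q_0$.

By Lemmas 2.13(3) and 2.12(2), the pair $(B_0,B_1)$ is classified by some $\ell\circ G$, where $G$ is a composition of $L_0\le\Lambda/q$ admissible maps with canonical residual functions. Their inner width and $\Lambda$ depend only on the dataset and $q_0$.

For $L\ge L_0$, apply Lemma 3.1 with $J=L-L_0$, and let $T$ apply $\tau$ to every coordinate. By Lemma 2.12, the function $\Phi=\ell\circ G\circ T$ is a network of depth $L$. It classifies the pair of compact sets $D_i\cap T^{-1}(B_i)$. Lemma 2.14 gives

$$\operatorname{err}(\Phi)\le C_1\rho^{-s(L-L_0)}.\tag{3.2}$$

Take $C_1\ge\operatorname{vol}(D_0\cup D_1)$. Then for $L<L_0$, every network satisfies (3.2). Moreover,

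$$L_0\log\rho\le\frac\Lambda q\cdot\frac{2q}{1-q}\le\frac{2\Lambda}{1-q_0}.$$

This proves the upper bound with the stated dependence of $C$.

It remains to make the first $J$ layers canonical. In each coordinate,

$$(1-q)\tau_j(t)=t+\big[-qt+(1-q)(\tau_j(t)-t)\big].$$

Replace $-qt$ by $-q\Gamma\tanh(t/\Gamma)$, with $\Gamma$ large. By (3.1), the bracket now defines a canonical map of inner width $n(N+1)$. Its derivative in each coordinate is

$$-q\tanh'(t/\Gamma)+(1-q)(\tau_j'(t)-1).$$

This is at least $-q$. Since $\tau_j'(t)\to1$ as $|t|\to\infty$, it is at most $q$ outside a bounded interval that does not depend on $\Gamma$. On that interval it converges uniformly, as $\Gamma\to\infty$, to a function whose maximum is strictly less than $-q+(1-q)(\rho-1)=q$.

For large $\Gamma$, the bracket is thus globally $q$-Lipschitz, and the modified layer is admissible. The modified networks converge to $\Phi$ uniformly on compact sets. So for large $\Gamma$ they still classify the sets $D_i\cap T^{-1}(B_i)$ and satisfy (3.2). ∎

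**Corollary 3.2 (Required Depth and Neural ODE Scaling).** *Consider a regular dataset with $s<\infty$, and let $k=0$.*

1. *For fixed $\alpha K<1$, the least depth at which error $\eta$ can be achieved is*
$$\frac{\log(1/\eta)}{s\log\frac{1+\alpha K}{1-\alpha K}}+O(1)\qquad\text{as }\eta\to0.$$
2. *If $\varepsilon=1$, $\delta=T/L$ and $L\ge\max\{2KT,(KT)^{3/2}\}$, then $E_L\asymp e^{-2sKT}$. The constants depend only on the dataset.*

*Proof.* The first claim follows by taking logarithms in Theorem 2.4(b). For the second, use $q_0=1/2$ and $L\log\rho=2KT+O((KT)^3/L^2)$. ∎

## 4 Case $\alpha\ge1/K$: Larger Channel Ratios

Section 4.1 transfers the construction to a dominant residual channel. Section 4.2 treats the two thresholds and the interval between them.

### 4.1 Dominant Residual Channel

*Proof of Theorem 2.4(c).* The lower bound is Corollary 2.10. Put $\rho=\rho_0=(\alpha K-1)/(\alpha k-1)$. Take $r$ from Lemma 3.1 and $(B_0,B_1)$ from Lemma 2.14. By Lemmas 2.13(2) and 2.12(2), this pair is classified by some $\ell\circ G$, where $G$ is a composition of a fixed number $L_0$ of admissible maps.

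The maps (3.1), applied to every coordinate, are admissible by Lemma 2.12(3). Placing $L-L_0$ of them before $G$ gives (3.2) with the present value of $\rho$. ∎

**Remark 4.1.** For feed-forward networks, with $\varepsilon=0$ and $k>0$, the two bounds coincide. Call $S$ admissible if a nonzero multiple of it lies in $\mathcal F(k,K)$. Lemma 2.12 then holds with $\rho=K/k$, and the same proofs give $E_L\asymp(k/K)^{sL}$.

### 4.2 Optimality of the Thresholds

*Proof of Theorem 2.4(d).* Suppose that a network classifies the dataset. By compactness, it still does so after a small change of $\delta$. We can choose this change so that $\alpha K<1$ or $\alpha k>1$, which contradicts Corollary 2.10.

Now take $r=a/4$ in Lemma 2.14, and classify $(B_0,B_1)$ with a fixed number $L_0$ of admissible maps. For $0<w<r$, choose an increasing diffeomorphism $\tau$ of $\mathbb R$ that commutes with translation by $a$, fixes $0$, and maps $[-w/2,w/2]$ onto $[-r,r]$. Then $|\tau-\mathrm{id}|\le a$, and $\tau'$ is bounded above and away from zero.

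By Lemma 2.12(3), applying $\tau$ to every coordinate costs one layer, whatever the value of $w$. Lemma 2.14 gives $E_{L_0+1}\le Cw^s$. Let $w\to0$. ∎

*Proof of Theorem 2.4(e).* A dense family of networks classifies every pair of disjoint compact sets. If $\alpha K\le1$ or $\alpha k\ge1$, the first paragraph of the preceding proof rules this out for any regular dataset with $s<\infty$. Such datasets exist by Proposition 5.1.

If $k<1/\alpha<K$, the residual channel can cancel the skip channel. By Cybenko's theorem [4], finite linear combinations $u$ of functions $\tanh(w\cdot x+b)$ are dense in $C(\mathcal K)$. For such a $u$ and small $\eta>0$, the map

$$f(x)=-x/\alpha+\eta\,u(x)e_1$$

lies in $\mathcal F(k,K)$. It gives $h_1=\delta\eta\,u(x)e_1$, so $u$ is a network of depth one. ∎

For $k=0$, canonical networks suffice in the last argument. Replace the term $-x/\alpha$ by $-\Gamma\tanh(x/\Gamma)/\alpha$ and let $\Gamma\to\infty$.

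## 5 Examples

We first realize every finite value of the tunnel index. We then turn to the Circle dataset of [10]. Its classes touch, so it needs a separate upper bound.

### 5.1 Linked Spheres

Let $\lfloor n/2\rfloor\le d\le n-1$. Write $x=(y,z)\in\mathbb R^{d+1}\times\mathbb R^{n-1-d}$, and define

$$S_0=\{(y_1e_1,z):(y_1-1)^2+|z|_2^2=1\},\qquad S_1=\{(y,0):|y|_2=1\}.$$

These spheres have dimensions $n-1-d\le d$ and $d$, and their Euclidean distance is $1$. Let $D_i$ be the closed Euclidean $\frac14$-neighborhood of $S_i$.

**Proposition 5.1 (Index of Linked Spheres).** *This regular dataset has tunnel index $d$.*

*Proof.* The map

$$(y,z)\mapsto\big((y_1-1)^2+|z|_2^2-1,\ y_2,\dots,y_{d+1}\big)$$

vanishes exactly on $S_0$. On $S_1$ its first coordinate is $y_1(y_1-2)$, so its restriction to $S_1$ is homotopic in $\mathbb R^{d+1}\setminus\{0\}$ to a reflection. Hence $S_1$ is not null-homotopic in $\mathbb R^n\setminus S_0$. If $\ell\circ G$ classified $(S_0,S_1)$ for a diffeomorphism $G$, then $S_1$ would lie in the contractible set $\{\ell\circ G>0\}$, which misses $S_0$. Thus the pair is inseparable, and $s\le d$.

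Conversely, let $A_1\subset\operatorname{int}D_1\cong S_1\times\mathbb R^{n-d}$ be $(d-1)$-thin. Its projection to $S_1$ omits a point. So $A_1$ lies in an open subset of $D_1$ diffeomorphic to $\mathbb R^n$. A diffeomorphism supported in this subset shrinks $A_1$ into any prescribed neighborhood of a fixed point $p$ of the subset.

The complement of $D_0$ is connected. Hence a diffeomorphism fixing $D_0$ carries $p$, and a neighborhood of $p$, beyond a hyperplane that has $D_0$ on its other side. Therefore $(D_0,A_1)$ is separable, and $s\ge d$. ∎

The same argument gives $s=n-1$ for a ball inside a concentric shell. In $\mathbb R^3$, linked solid tori thus need asymptotically twice the depth of nested classes for the same accuracy, by Corollary 3.2.

**Remark 5.2.** For $d\le n-2$, the absence of critical points does not explain this error. Choose a Morse function that equals $x_1-10$ near $D_0$, equals $x_1+10$ near $D_1$, and equals $x_1$ outside a large ball. The complement of $D_0\cup D_1$ is connected. A diffeomorphism supported there can therefore move the finitely many critical points out of any given bounded domain. The resulting function classifies the dataset and has no critical point in that domain.

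### 5.2 The Circle Dataset

Let $\mathcal K$ be a compact set whose interior contains the closed Euclidean unit ball. Put

$$D_0=\{x:|x|_2<1\},\qquad D_1=\{x\in\mathcal K:|x|_2>1\}.$$

**Proposition 5.3 (Rates for the Circle Dataset).**

1. *For $k=0$ and fixed $\alpha K<1$, we have $E_L\asymp\big(\frac{1-\alpha K}{1+\alpha K}\big)^{(n-1)L}$.*
2. *If $\alpha k>1$, $n$ is odd and $|\cdot|$ is the Euclidean norm, then $\lim_{L\to\infty}E_L^{1/L}=\big(\frac{\alpha k-1}{\alpha K+1}\big)^{n-1}$.*

*Proof.* A sphere around the origin is not null-homotopic in $\mathbb R^n\setminus\{0\}$. So the origin and a sphere of radius slightly larger than $1$ form an inseparable pair. Hence $s\le n-1$, and Corollary 2.10 gives both lower bounds.

*Reduction to a tube.* Let $\psi\ge0$ be smooth, even and convex, with zero set $[-1,1]$. Put $u(y)=\sum_i\psi(y_i)$. Each ray from the origin crosses $\{u=1\}$ exactly once and transversally. Hence there is an orientation preserving diffeomorphism $Q$ that preserves these rays and maps $D_0$ onto $\{u<1\}$. Write $y=(z,y_n)$. For $r>0$, put

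$$B=\big(Q(\mathcal K)+[-2,2]^n\big)\cap\{|z|\ge r\}.$$

Let $\pi$ be stereographic projection from $e_n$. The map

$$y\mapsto\big(\pi(y/|y|_2),\ \log|Q^{-1}(y)|_2\big)$$

is a diffeomorphism from $\mathbb R^n\setminus[0,\infty)e_n$ onto $\mathbb R^n$. Reflecting its first coordinate if necessary, we may assume that it preserves orientation. By Lemma 2.13(1), applied to its inverse, it agrees on $B$ with a diffeomorphism of $\mathbb R^n$. By Lemma 2.13(2), it agrees on $B$ with a finite composition $G$ of admissible maps. The last coordinate $G_n$ has the sign of $u-1$ on $B$. Likewise, $Q$ agrees on $\mathcal K$ with a finite composition of admissible maps.

Suppose that a map $T$ satisfies

$$u\circ T=u,\qquad T(y)-y\in[-2,2]^n,\qquad T(\{|z|\ge w\})\subset\{|z|\ge r\}.\tag{5.1}$$

Then $G_n\circ T\circ Q$ errs only on $\mathcal K\cap Q^{-1}(\{|z|<w\})$, a set of volume $O(w^{n-1})$. If $T$ is a composition of $J$ admissible maps and $r$ is fixed, the depth is $J+O(1)$.

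*Proof of (1).* Let $\rho$ be as in (2.1). Put $w_j=1/(1+\rho^j)$ and $r=w_0$. Let $\tau_j$ be the continuous odd map that is linear on $[0,w_j]$, affine on $[w_j,1]$, equal to the identity on $[1,\infty)$, and sends $w_j$ to $w_{j-1}$. The ratio of its largest and smallest slopes is

$$\frac{w_{j-1}}{w_j}\cdot\frac{1-w_j}{1-w_{j-1}}=\rho.$$

Apply $\tau_1\circ\dots\circ\tau_J$ to the first $n-1$ coordinates. The resulting map $T$ satisfies (5.1) with $w=w_J\le\rho^{-J}$.

Mollifying the $\tau_j$ preserves the slope bounds, so it gives admissible maps by Lemma 2.12(3). The corresponding networks converge uniformly on $\mathcal K$ to $G_n\circ T\circ Q$. By dominated convergence, the volume they misclassify outside the tube tends to zero. Thus $E_{J+O(1)}=O(\rho^{-(n-1)J})$.

*Proof of (2).* Identify $\mathbb R^{n-1}$ with $\mathbb C^{(n-1)/2}$. Fix $k<k'<K'<K$, and put $\theta=\min\{k'-k,K-K'\}$. Choose $M>1$ and a smooth $\mu:[0,\infty)\to\mathbb C$ with

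$$k'\le|\mu|\le K',\qquad t|\mu'(t)|\le\theta,\qquad\mu=K'\text{ on }[0,1],\qquad\mu=-k'\text{ on }[M,\infty).$$

To obtain $\mu$, traverse a path in the annulus $\{k'\le|\zeta|\le K'\}$ sufficiently slowly as a function of $\log t$. This is the classical logarithmic spiral construction. For $w>0$, define

$$f_w(z,y_n)=\big(\mu(|z|/w)\,z,\ -k'y_n\big).$$

The derivative in $z$ differs from multiplication by $\mu(|z|/w)$ by an operator of norm at most $\theta$. So all singular values of $Df_w$ lie in $[k,K]$. The map $f_w$ is a proper local diffeomorphism, hence a diffeomorphism. The mean value inequality for $f_w$ and its inverse gives $f_w\in\mathcal F(k,K)$.

Thus $S_w=(\mathrm{id}+\alpha f_w)/(1-\alpha k')$ is admissible, and it is a diffeomorphism since $\alpha k>1$. It preserves $y_n$ and equals the identity for $|z|\ge Mw$. For $|z|\le w$, it multiplies $z$ by $-\rho'$, where $\rho'=(\alpha K'+1)/(\alpha k'-1)$. Being a bijection, it maps $\{|z|\ge w\}$ onto $\{|z|\ge\rho'w\}$.

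Put $w_j=(\rho')^{-j}/M$, $r=w_0$ and $T=S_{w_1}\circ\dots\circ S_{w_J}$. Each factor is the identity outside the cylinder $\{|z|<1\}$, and inside this cylinder $u=\psi(y_n)$. Hence (5.1) holds with $w=w_J$, and $\limsup E_L^{1/L}\le(\rho')^{-(n-1)}$. Finally, let $k'\downarrow k$ and $K'\uparrow K$. ∎

Part (2) also bounds the error on a smaller ball and a concentric shell contained in the two classes. So the base in the lower bound of Theorem 2.4(c) cannot be increased in general.

## 6 Conclusion

For a dominant skip channel, the optimal classification error of a narrow ResNet is determined by two quantities. The channel ratio fixes the factor $\frac{1-\alpha K}{1+\alpha K}$ by which a layer can narrow the tunnel. The topology of the data fixes the number $s$ of directions in which the tunnel can be narrow. Unlimited inner width improves the error by at most a constant factor over $\tanh$ layers of a suitable fixed width. Under the Lipschitz hypotheses, the thresholds $1/K$ and $1/k$ of [10] are exactly the limits of universal approximation.

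Two questions remain open here:

- For a dominant residual channel and a general dataset, the two bases in Theorem 2.4(c) differ. We closed this gap only for concentric classes in odd dimensions.
- The lower bounds remain valid if individual weights are bounded as well, but our constructions do not determine the optimal rate under that additional constraint.

## A Proof of Lemma 2.13

(1) The embeddings $F_t(x)=F(0)+(F(tx)-F(0))/t$ extend smoothly to $t=0$. They join $F$ to an orientation preserving affine map, which can in turn be joined to the identity. Reparametrize the combined path as a smooth isotopy on $[0,1]$ from the identity to $F$.

The velocity field of this isotopy is defined on an open neighborhood of the compact track of $B$ in $[0,1]\times\mathbb R^n$. Multiply it by a cutoff equal to $1$ near that track. We obtain a smooth, compactly supported field $V(t,x)$ whose time-one map agrees with $F$ on $B$.

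(2) Let $\Lambda_0=\sup_t\operatorname{Lip}V(t,\cdot)$, and divide $[0,1]$ into $J$ equal intervals. By the variational equation, the flow over each interval has the form $\mathrm{id}+g$ with $\operatorname{Lip}g\le e^{\Lambda_0/J}-1$. For $0<\gamma\le1$, this is at most $\gamma$ once $J\ge2\Lambda_0/\gamma$.

(3) By Cybenko's theorem [4], canonical maps are dense in the continuous maps on any closed ball. Hence $V$ can be approximated, uniformly in time and on a large ball, by a field that is piecewise constant in time with canonical values $g_1,\dots,g_p$. Apply Grönwall's inequality with the Lipschitz constant $\Lambda_0$ of $V$. For a sufficiently good approximation, the two time-one maps differ by at most $\eta/2$ on $B$.

Fix these $g_i$, and let $\Delta_i\le1$ be the lengths of their time intervals. Each $g_i$ is bounded and globally Lipschitz. So the Euler iterates $(\mathrm{id}+\Delta_ig_i/J)^J$ converge uniformly to its flow. There is thus $J_0$ such that the composition of all $pJ$ Euler steps is within $\eta$ of $F$ on $B$ whenever $J\ge J_0$.

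Choose the least integer $J\ge\max\{J_0,\max_i\operatorname{Lip}(g_i)/\gamma\}$. Every step then has the form $\mathrm{id}+g$ with $\operatorname{Lip}g\le\gamma$. The number of steps is $O(1/\gamma)$, and the inner widths are those of the $g_i$. ∎
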